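\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\Sym}{\mathit{Sym}}

\title{\bf A Short Proof of the Adjacency Theorem\\ for the Double Bracket Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the gradient flow $\dot H=[H,[H,\pi(H)]]$ on the real symmetric matrices with a fixed set of distinct eigenvalues, where $\pi(H)$ is the diagonal part of $H$. For a generic spectrum, a theorem of Chen says that the stable equilibria are the diagonal matrices, and that two of their regions of attraction are adjacent exactly when the two matrices differ by an exchange of consecutive eigenvalues. We give a short proof that needs only distinct eigenvalues. It does not construct the critical manifolds or verify the Morse--Bott property. Instead, two plane rotations show that an equilibrium with two nonzero entries above the diagonal has two unstable directions. We also prove the general adjacency criterion, which Chen stated without proof, for complete Morse--Bott gradient flows whose trajectories converge and whose unstable manifolds satisfy Chen's hypothesis.
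\end{abstract}

\section{Introduction}

A gradient flow with several local maxima divides its state space into regions of attraction. A slightly noisy trajectory is expected to pass mostly between regions that share a wall, so it is useful to know which regions do. Chen \cite{chen} answered this question for the flow $\dot H=[H,[H,\pi(H)]]$, a relative of Brockett's double bracket flow \cite{brockett} that Chu and Driessel \cite{chu} studied as a continuous form of Jacobi's eigenvalue method. The answer \cite[Theorem 16]{chen} is that the $n!$ regions are arranged like the vertices of the permutohedron. It assumes that the spectrum is strongly disjoint, meaning that disjoint nonempty sets of eigenvalues have different means.

The proof in \cite{chen} describes all critical manifolds by partitions of the spectrum, using a submersion theorem from a companion paper. It then builds a basis of every normal space to show that the potential is Morse--Bott. Finally it applies a general adjacency criterion, which is stated there without proof.

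In this paper, we show that the critical manifolds can be ignored. Equilibria with two unstable directions attract only a set of co-dimension two, however they are arranged. Each nonzero entry above the diagonal of an equilibrium supplies an unstable direction, and any two of these span an unstable plane. Only finitely many equilibria remain, and their Hessians can be read off from one formula. The argument works for any distinct eigenvalues, for instance $1,\dots,n$. It uses no result of \cite{chen}, and quotes only the standard local theorems collected in Fact \ref{local}.

Several ingredients have earlier sources. The use of one Jacobi rotation to leave a non-diagonal equilibrium is classical. Li and Feng \cite{lifeng} combine it with {\L}ojasiewicz's theorem and the center-stable manifold theorem to prove almost sure convergence of this flow; our point is that two rotations control the walls. The covering argument in Lemma \ref{thin} is the usual one for saddle avoidance \cite{panageas}. For hyperbolic systems, descriptions of basin boundaries by stable manifolds go back to \cite{zaborszky,chw,cfa}. Lemma \ref{conv} combines the length argument of {\L}ojasiewicz \cite{loj} with a comparison of the potential to a linear function, as in Kirwan's work on moment maps \cite{kirwan}. The Hessian formula and the invariant circles of the last step appear in \cite{chen}, and are derived again here.

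Section II proves the adjacency criterion. Section III introduces the flow and shows that its trajectories converge. Section IV examines the Hessian, and Section V determines the adjacent neighbors.

\section{Adjacency criterion}

This section concerns a smooth function $\Psi$ on a Riemannian manifold $M$ of dimension $m$, without boundary. We assume that the flow $\varphi_t$ of $\operatorname{grad}\Psi$ is complete and that every trajectory converges as $t\to\infty$. This is implicit in \cite{chen}, and is automatic for a Morse--Bott function on a compact manifold \cite{helmke}.

The \textbf{index} and \textbf{co-index} of an equilibrium are the numbers of negative and positive eigenvalues of the Hessian. A \textbf{nondegenerate critical manifold} is a closed connected submanifold $E$ of equilibria such that the Hessian at each $p\in E$ has kernel $T_pE$. It is \textbf{stable} if its co-index is $0$. The function $\Psi$ is \textbf{Morse--Bott} if its equilibria form finitely many such manifolds. We write $W^s(E)$ and $W^u(E)$ for the sets of points whose trajectories converge to a point of $E$ as $t\to\infty$ and as $t\to-\infty$.

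A set is \textbf{thin} if it lies in a countable union of $C^1$ submanifolds of co-dimension at least two. Two regions of attraction are \textbf{adjacent} if they share a boundary of co-dimension one, that is, if the intersection of their closures contains a hypersurface. A thin set has Hausdorff dimension at most $m-2$, so it contains no hypersurface.

\begin{fact}\label{local}
Let $p$ be an equilibrium.
\begin{enumerate}
\item[(a)] \emph{(Stable manifold theorem \cite[Ch.~IX]{hartman}.)} The points whose trajectories converge to $p$ at an exponential rate lie in a countable union of $C^1$ submanifolds whose dimension is the index of $p$.
\item[(b)] \emph{(Center-stable manifold theorem \cite[Theorem III.7]{shub}.)} There is an open neighborhood $U_p$ of $p$ such that the points whose forward trajectories stay in $U_p$ lie in a $C^1$ submanifold whose co-dimension is the co-index of $p$.
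\item[(c)] \emph{(Hartman--Grobman theorem \cite[Ch.~IX]{hartman}; see \cite{pughshub,shosh} if $\dim E>0$.)} If $p$ lies on a nondegenerate critical manifold $E$, there are continuous coordinates centered at $p$ in which the oriented trajectories are those of
\[
\dot x=0,\qquad \dot y=-y,\qquad \dot z=z .
\]
Here $\dim z$ is the co-index and $E=\{y=z=0\}$. The local stable manifold $\{z=0\}$ is a smooth submanifold of $M$.
\end{enumerate}
\end{fact}

The theorem on the double bracket flow uses (c) only when $E$ is a point.

\begin{lem}\label{thin}
The points whose trajectories converge to equilibria of co-index at least two form a thin set.
\end{lem}

\begin{proof}
Cover these equilibria by countably many of their neighborhoods $U_p$. A trajectory that converges to one of them stays in one such $U_p$ from some integer time $N$ on. Its initial point therefore lies in the image under $\varphi_{-N}$ of the submanifold in Fact \ref{local}(b).
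\end{proof}

Now fix finitely many nondegenerate critical manifolds $S_j$ of co-index $0$ and $K_i$ of co-index $1$. The \textbf{regions of attraction} $B_j=W^s(S_j)$ are disjoint and invariant, and they are open by Fact \ref{local}(c). We use two hypotheses:
\begin{itemize}
\item[(A)] the set $Z$ of points lying in no $B_j$ and no $W^s(K_i)$ is thin;
\item[(B)] $W^u(K_i)\setminus K_i\subset\bigcup_j B_j$ for every $i$.
\end{itemize}

\begin{lem}\label{wall}
Assume (B), and let $q\in W^s(K_i)$. Then $q\in\overline{B_j}$ if and only if $W^u(K_i)$ meets $B_j$.
\end{lem}

\begin{proof}
Take the coordinates of Fact \ref{local}(c) at $p\in K_i$, scaled so that they cover the closed unit box. The two trajectories that leave $p$ pass through $(0,0,\pm1)$. By (B) they lie in regions $B_+(p)$ and $B_-(p)$, possibly equal.

The trajectory from a point $(x,y,z)$ of the box with $\pm z>0$ passes through $(x,|z|y,\pm1)$. Since the regions are open, a small box around $p$ is cut by the wall $z=0$ into one half inside $B_+(p)$ and one half inside $B_-(p)$. So the regions whose closures contain a given point of this wall are exactly $B_+(p)$ and $B_-(p)$.

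The wall contains a neighborhood of $p$ in $K_i$. Hence the set $\{B_+(p),B_-(p)\}$ is locally constant in $p$, and thus constant on $K_i$. It therefore consists of all regions that meet $W^u(K_i)$. Finally, the trajectory of $q$ enters the wall at its limit point, and each $\overline{B_j}$ is invariant.
\end{proof}

\begin{theorem}[Adjacency criterion]\label{criterion}
Assume (A) and (B), and let $j\ne k$. If some $W^u(K_i)$ meets both $B_j$ and $B_k$, then these regions are adjacent. Otherwise $\overline{B_j}\cap\overline{B_k}$ is thin, and they are not adjacent.
\end{theorem}

\begin{proof}
In the first case, Lemma \ref{wall} gives $W^s(K_i)\subset\overline{B_j}\cap\overline{B_k}$, and $W^s(K_i)$ contains a hypersurface by Fact \ref{local}(c). In the second case, the same lemma shows that $\overline{B_j}\cap\overline{B_k}$ meets no $W^s(K_i)$. It also meets no region, as the regions are open and disjoint. So it lies in $Z$.
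\end{proof}

The next statement is the form of the criterion in \cite[Fact 1]{chen}. It is not needed in the later sections.

\begin{cor}
Suppose that $\Psi$ is Morse--Bott, that the $S_j$ and $K_i$ are all of its critical manifolds of co-index $0$ and $1$, and that (B) holds. Then
\begin{equation}\label{boundary}
\partial\overline{B_j}=\bigcup_{K_i\subset\partial\overline{B_j}}\overline{W^s(K_i)} .
\end{equation}
Distinct regions $B_j$ and $B_k$ are adjacent if and only if $K_i\subset\partial\overline{B_j}\cap\partial\overline{B_k}$ for some $i$.
\end{cor}

\begin{proof}
Lemma \ref{thin} gives (A). Each $W^s(K_i)$ is a countable union of hypersurfaces, so the regions have dense union. Hence $\partial\overline{B_j}=\overline{B_j}\cap\bigcup_{k\ne j}\overline{B_k}$. The last assertion now follows from Lemma \ref{wall} and Theorem \ref{criterion}. Lemma \ref{wall} also shows that each $W^s(K_i)$ is either contained in $\partial\overline{B_j}$ or disjoint from it.

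For \eqref{boundary}, it remains to see that $\partial\overline{B_j}\setminus Z$ is dense in $\partial\overline{B_j}$. Any coordinate ball around a point of $\partial\overline{B_j}$ contains a segment $I$ from $B_j$ to $M\setminus\overline{B_j}$. Since $Z$ is thin, the difference set $Z-I$ has measure zero in this chart. So some small translate of $I$ avoids $Z$, and it still crosses $\partial\overline{B_j}$.
\end{proof}

\section{The isospectral manifold and the diagonal potential}

We now set up the double bracket flow and check that the standing assumption of Section II holds for it.

Let $n\ge2$ and $\Lambda=\{\lambda_1<\dots<\lambda_n\}$. The real symmetric matrices with spectrum $\Lambda$ form a compact manifold $\Sym(\Lambda)$ of dimension $m=n(n-1)/2$. For $H=(h_{ab})\in\Sym(\Lambda)$, write $D=\pi(H)=\operatorname{diag}(d_1,\dots,d_n)$, and let $v_1,\dots,v_n$ be orthonormal eigenvectors with $Hv_k=\lambda_kv_k$. For any matrix $A$,
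\begin{equation}\label{comm}
v_k^T[H,A]v_l=(\lambda_k-\lambda_l)\,v_k^TAv_l .
\end{equation}
Each tangent vector at $H$ is $[H,\Omega]$ for a unique skew symmetric $\Omega$. The \textbf{normal metric} gives it the length $\|\Omega\|$, where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

The \textbf{diagonal potential} is $\Psi(H)=\frac12\|D\|^2$. Its derivative along $[H,\Omega]$ is $\langle D,[H,\Omega]\rangle=\langle[H,D],\Omega\rangle$, so its gradient flow is
\begin{equation}\label{flow}
\dot H=[H,[H,D]] .
\end{equation}
The speed is $\gamma=\|[H,D]\|$, and $\dot\Psi=\gamma^2$. The entries of $[H,D]$ are $h_{ab}(d_b-d_a)$. Thus $H$ is an equilibrium if and only if
\begin{equation}\label{equil}
d_a=d_b\quad\text{whenever}\quad h_{ab}\ne0 .
\end{equation}
At an equilibrium, $D$ commutes with $H$, so $Dv_k=\mu_kv_k$ for some numbers $\mu_k$.

\begin{lem}\label{conv}
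Every trajectory of \eqref{flow} converges to an equilibrium at an exponential rate.
\end{lem}

\begin{proof}
Let $H_0$ be an equilibrium, with diagonal part $D_0$ and numbers $\mu_k$. We claim that, for $H$ near $H_0$,
\begin{equation}\label{ineq}
\Psi(H_0)-\Psi(H)\le C\gamma^2 .
\end{equation}
Near $H_0$, each difference of two diagonal entries of $D_0$ is, in absolute value, at most twice the corresponding difference for $D$. Hence $\|[H,D_0]\|\le2\gamma$. Write $D_0$ in the eigenbasis of $H$ as $R+F$, with $R=\operatorname{diag}(\rho_k)$ and $F$ off-diagonal. Then $\rho_k$ is close to $\mu_k$, and $F=O(\gamma)$ by \eqref{comm}.

Let $P$ be the minimal polynomial of $D_0$. In the expansion of $P(R+F)=0$, the terms linear in $F$ have zero diagonal, so $P(\rho_k)=O(\gamma^2)$. As $\mu_k$ is a simple root of $P$, we get $\rho_k-\mu_k=O(\gamma^2)$. Convexity of $\Psi$ now gives the claim:
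\[
\Psi(H_0)-\Psi(H)\le\langle D_0,H_0-H\rangle=\sum_k\lambda_k(\mu_k-\rho_k)=O(\gamma^2).
\]

Along a trajectory, $\Psi$ increases to a limit $\Psi_\infty$, and the limit points form a compact set of equilibria at that level. By \eqref{ineq} and compactness, $\delta=\Psi_\infty-\Psi$ satisfies $\delta\le C\gamma^2=-C\dot\delta$ for large $t$. So $\delta$ decays exponentially. By Cauchy--Schwarz, the distance traveled during $[t,t+1]$ is at most $\delta(t)^{1/2}$. Summing these distances proves the lemma.
\end{proof}

\section{The Hessian of the diagonal potential}

In this section, we sort the equilibria by their number of nonzero entries above the diagonal.

Let $H$ be an equilibrium and $X=[H,\Omega]$ a tangent vector. The curve $e^{-t\Omega}He^{t\Omega}$ has velocity $X$ and acceleration $[X,\Omega]$ at $t=0$. Differentiating $\Psi$ twice along it gives the Hessian
\begin{equation}\label{hess}
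\mathcal H(X)=\|\pi(X)\|^2-\langle X,[D,\Omega]\rangle .
\end{equation}
Put $x_{kl}=v_k^TXv_l$. By \eqref{comm}, $x_{kk}=0$, the $x_{kl}$ with $k<l$ are linear coordinates on the tangent space, and
\begin{equation}\label{hess2}
\mathcal H(X)=\|\pi(X)\|^2-2\sum_{k<l}\frac{\mu_l-\mu_k}{\lambda_l-\lambda_k}\,x_{kl}^2 .
\end{equation}
We write $e_1,\dots,e_n$ for the standard basis and set $\Omega_{ab}=e_ae_b^T-e_be_a^T$.

\begin{lem}\label{sort}
Let $H$ be an equilibrium with $N$ nonzero entries above the diagonal.
\begin{enumerate}
\item[(a)] If $N=0$, the Hessian is negative definite.
\item[(b)] If $N\ge2$, the co-index is at least two.
\item[(c)] There are finitely many equilibria with $N=1$, and each has positive co-index. Let $\lambda_i<\lambda_j$ be the eigenvalues of its $2\times2$ block. If $j=i+1$, the Hessian is nondegenerate with co-index one. Otherwise the index is at most $m-2$.
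\end{enumerate}
\end{lem}

\begin{proof}
(a) The $v_k$ are coordinate vectors, so $\pi(X)=0$ and $\mu_k=\lambda_k$. Thus $\mathcal H(X)=-\|X\|^2$.

(b) If $a<b$ and $h_{ab}\ne0$, then $[D,\Omega_{ab}]=0$ by \eqref{equil}, while $[H,\Omega_{ab}]$ has diagonal $2h_{ab}(e_b-e_a)$. For two different pairs $a<b$, these diagonals are linearly independent. On the plane spanned by the two tangent vectors, \eqref{hess} reduces to $\|\pi(X)\|^2$, which is therefore positive definite.

(c) Let $h_{ab}$ be the nonzero entry. By \eqref{equil}, $d_a=d_b=(\lambda_i+\lambda_j)/2$ and $h_{ab}=\pm(\lambda_j-\lambda_i)/2$. The other diagonal entries are the other eigenvalues, so there are finitely many possibilities for $H$.

The vectors $v_i,v_j$ are $(e_a\pm e_b)/\sqrt2$, and the other $v_k$ are coordinate vectors. Hence $\|\pi(X)\|^2=2x_{ij}^2$. Also $\mu_i=\mu_j=(\lambda_i+\lambda_j)/2$, and $\mu_k=\lambda_k$ for the other $k$. So \eqref{hess2} is a diagonal form in which $x_{ij}^2$ has coefficient $2$. Any other $x_{kl}^2$ has a negative coefficient exactly when $\mu_k<\mu_l$. If $j=i+1$, this holds for all the other pairs $k<l$. If $i<k<j$ for some $k$, it fails for $(i,k)$ or for $(k,j)$, because $\mu_i=\mu_j$.
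\end{proof}

\section{Application of the criterion to the double bracket flow}

We can now find all adjacent neighbors. For a permutation $\sigma$, let $s_\sigma=\operatorname{diag}(\lambda_{\sigma(1)},\dots,\lambda_{\sigma(n)})$. As in \cite{chen}, $\sigma$ and $\tau$ are \textbf{related by a simple transposition} if $s_\tau$ is obtained from $s_\sigma$ by exchanging $\lambda_i$ and $\lambda_{i+1}$ for some $i$.

\begin{theorem}[Adjacency theorem]\label{main}
Suppose that $\lambda_1,\dots,\lambda_n$ are distinct. The equilibria of \eqref{flow} of co-index $0$ are exactly the diagonal matrices, and each is an isolated equilibrium. So the stable critical manifolds are the singletons $\{s_\sigma\}$. For $\sigma\ne\tau$, the regions of attraction of $s_\sigma$ and $s_\tau$ are adjacent if and only if $\sigma$ and $\tau$ are related by a simple transposition. For all other pairs, the closures of the two regions meet in a thin set.
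\end{theorem}

\begin{proof}
The statements on stability follow from Lemma \ref{sort}. We apply Theorem \ref{criterion}, taking for the $S_j$ the diagonal matrices, and for the $K_i$ the equilibria of Lemma \ref{sort}(c) whose block has consecutive eigenvalues.

By Lemmas \ref{conv} and \ref{sort}, a trajectory in $Z$ converges either to an equilibrium of co-index at least two, or exponentially to one of finitely many equilibria of index at most $m-2$. Lemma \ref{thin} and Fact \ref{local}(a) then give (A).

Suppose that $s_\sigma$ and $s_\tau$ differ by the exchange of $\lambda_i$ and $\lambda_{i+1}$, which occupy positions $a$ and $b$. Conjugating $s_\sigma$ by the rotations $e^{t\Omega_{ab}}$ produces a circle of matrices, whose block in these positions is
\[
\frac{\lambda_i+\lambda_{i+1}}2\,I+r\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},
\qquad r=\frac{\lambda_{i+1}-\lambda_i}2 .
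\]
On this circle $[H,D]=h_{ab}(d_b-d_a)\Omega_{ab}$. So the circle is invariant, and the flow on it is $\dot\theta=-2r^2\sin2\theta$. The points $\theta=0,\pi$ are $s_\sigma$ and $s_\tau$. The points $\theta=\pm\pi/2$ are among our equilibria of co-index one, and each of those equilibria arises in this way.

From each of the points $\theta=\pm\pi/2$, one arc of the circle flows to $s_\sigma$ and one flows to $s_\tau$. A nondegenerate equilibrium of co-index one has only two outgoing trajectories, so these arcs are all of them. Thus (B) holds, and the pairs of regions met by a common $W^u(K_i)$ are exactly the pairs related by a simple transposition. Theorem \ref{criterion} completes the proof.
\end{proof}

\emph{Remark.} For the strongly disjoint spectra of \cite{chen}, the proof can be shortened further. If $i<k<j$ in Lemma \ref{sort}(c), then $\lambda_k\ne(\lambda_i+\lambda_j)/2$. One of $x_{ik}^2$ and $x_{kj}^2$ then has a positive coefficient, so the co-index is at least two. Fact \ref{local}(a) and the exponential rate are no longer needed. Lemma \ref{conv} may then be replaced by {\L}ojasiewicz's theorem \cite{loj} that every trajectory of an analytic gradient flow on a compact analytic manifold converges.

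\end{document}
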